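# Shape-preserving density estimation by Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many components a Gaussian mixture needs in order to approximate a log-concave density on $\mathbb R^d$ while being log-concave itself. Every log-concave density lies within $L_1$ distance $\varepsilon$ of such a mixture with $\varepsilon^{-d/2}\,\mathrm{polylog}(1/\varepsilon)$ components. The exponent is optimal for the uniform density on every convex body. When the components share a covariance matrix, the exponent is $d$, with or without the shape constraint. Consequently, for $d\ge2$, the log-concave maximum likelihood estimator can be projected on a log-concave mixture of about $n^{d/(d+1)}$ Gaussians without losing its Hellinger rate, and no smaller power of $n$ suffices. We also find the exponents for unconstrained mixtures, and hence the price of preserving shape.

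## 1 Introduction

A density estimate is usually an input to further work: it is stored, evaluated, sampled from and marginalised. A finite Gaussian mixture makes these operations elementary. Log-concavity has other advantages. It regularises without tuning parameters, and it guarantees convex level sets and unimodal marginals and conditionals. One would like an estimate with both sets of properties.

Battey and Liu (2014) proposed to combine structure with succinctness by projecting a structured pilot estimate, such as the log-concave maximum likelihood estimate, on a finite mixture class. They observed that the projection loses the structure. They also considered restricting the class to its log-concave members, and argued that the approximation error would be too large (their §6.1). This leaves open whether one estimator can be succinct, exactly log-concave and statistically optimal.

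We show that it can, and we find how succinct it can be. Table 1 summarises the results. No smoothness or support condition is placed on the density.

**Table 1.** Up to logarithmic factors, $\varepsilon^{-\alpha}$ components are necessary and sufficient to approximate every log-concave density with loss $\varepsilon$. The last column is the number needed for the minimax Hellinger rate when $d\geq2$.

| Mixture class | $\alpha$, $L_1$ | $\alpha$, squared Hellinger | Components |
|---|---|---|---|
| Common covariance | $d$ | $d$ | $n^{2d/(d+1)}$ |
| Common covariance, log-concave | $d$ | $d$ | $n^{2d/(d+1)}$ |
| **Free covariances, log-concave** | $d/2$ | $d/2$ | $n^{d/(d+1)}$ |
| Free covariances | $d/2$ | $\max\{d/4,(d-1)/2\}$ | $n^{(d-1)/(d+1)}$ |

The third row is the main result. It is an analogue for densities of the theorem of Dudley (1974) and Bronshtein and Ivanov (1975) on approximating convex bodies by polytopes. There convexity of the approximant is automatic, whereas sums of Gaussians are rarely log-concave.

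## 2 Background

### 2.1 Structure through log-concavity

The multivariate log-concave maximum likelihood estimator is due to Cule et al. (2010). Up to logarithmic factors, it attains the minimax squared Hellinger rate, which is $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$ (Kim and Samworth, 2016; Kur et al., 2019). The minimax $L_1$ rate is $n^{-2/(d+4)}$, again up to logarithms (Kur et al., 2019, and references therein). Chen and Samworth (2013) smooth the estimator by Gaussian convolution, which keeps log-concavity but gives an infinite mixture.

### 2.2 Succinctness through mixtures

Finite mixture approximations are usually built by matching moments (Ghosal and van der Vaart, 2001). Ma et al. (2024) obtain sharp orders when the target is a univariate Gaussian location mixture. For smooth targets one first deconvolves approximately (Kruijer et al., 2010; Shen et al., 2013). Erb et al. (2019) treat curved discontinuities in the plane using anisotropic Gaussians with signed coefficients. None of these works addresses log-concavity of the approximant.

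### 2.3 Difficulty combining the two

If $g=\sum_s e^{-Q_s}$, then $-\nabla^2\log g=\mathbb E\nabla^2Q_s-\mathrm{Cov}(\nabla Q_s)$, where $s$ is drawn with probability $e^{-Q_s}/g$. This matrix must be non-negative definite at every point, including the far tails, about which an $L_1$ bound says nothing. Conditions are known for two components (Cule et al., 2010; see Boedihardjo and Xie, 2026, for general log-concave components). We know of no earlier approximation rate for log-concave finite Gaussian mixtures, even when $d=1$.

## 3 Methodology

### 3.1 Notation

Let $\mathcal F_d^{LC}$ be the class of upper semi-continuous log-concave densities. Let $\mathcal G^S$ be the mixtures of at most $S$ Gaussian densities $\phi(\cdot;\mu_s,\Sigma_s)$, and let $\bar{\mathcal G}^S$ be the subclass with all $\Sigma_s$ equal. Their intersections with $\mathcal F_d^{LC}$ are $\mathcal G^{S,LC}$ and $\bar{\mathcal G}^{S,LC}$. For $p\in\{1,2\}$ put
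$$D_p(f,g)=\int|f^{1/p}-g^{1/p}|^p .$$
Thus $D_1$ is the $L_1$ distance, $D_2\le D_1$ is the squared Hellinger distance, and $D_p^{1/p}$ is a metric.

Positive constants $c,C$ depend only on $d$ and may change between occurrences. Throughout, $0<\varepsilon<\varepsilon_0(d)$ and $L=\log(1/\varepsilon)$. The symbol $\eta$ denotes any non-negative quantity at most $e^{-cL^2}$, so $\varepsilon^{-C}\eta$ is again of this form. We write $B$ for the closed unit ball, $|A|$ for volume, and
$$\Delta_v\Phi(x)=\Phi(x+v)+\Phi(x-v)-2\Phi(x).$$

The classes and losses are affine invariant, so a target may be taken isotropic (mean zero, identity covariance). Every isotropic $f\in\mathcal F_d^{LC}$ satisfies (Kim and Samworth, 2016)
$$c\,\mathbb 1\{|x|\le c\}\le f(x)\le Ce^{-c|x|}. \tag{3.1}$$

A *Gaussian sum* is a non-negative linear combination of Gaussian densities. In each upper bound it suffices to construct a Gaussian sum with $D_p\le\varepsilon L^C$. Indeed, normalising multiplies $D_p$ by at most $2^p$, and we may then replace $\varepsilon$ by $\varepsilon L^{-C'}$.

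### 3.2 General framework

Let $\hat f^P$ be a pilot density estimator based on $n$ observations from $f_0$, and let $\mathcal C$ be one of the four classes. The projection estimator $\hat f^*$ is an element of $\mathcal C$ that minimises $D_p^{1/p}(\hat f^P,\cdot)$ to within $1/n$. It can be chosen measurably from a countable dense subset. The triangle inequality gives
$$D_p^{1/p}(\hat f^*,f_0)\le2D_p^{1/p}(\hat f^P,f_0)+\inf_{g\in\mathcal C}D_p^{1/p}(g,f_0)+1/n. \tag{3.2}$$
It therefore remains to control the approximation term.

### 3.3 Concrete example

For a common covariance, shape can be preserved by an explicit linear operator of finite rank.

**Proposition 3.1.** *For every $f\in\mathcal F_d^{LC}$ there is $g\in\bar{\mathcal G}^{S,LC}$ with $D_1(f,g)\le\varepsilon$ and $S\le\varepsilon^{-d}L^C$. The common covariance is a multiple of the covariance of $f$.*

*Proof.* Let $f$ be isotropic. Put $\delta=\varepsilon/L$ and $m=\lceil2L^2/\delta\rceil$, and define $a$ by $2/(a\delta)=2\varepsilon^{-2}-\varepsilon^2$, so that $a/\delta\sim L^2$. Consider the following truncation of Jacobi's triple product:
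$$\vartheta_1(t)=e^{-t^2/\varepsilon^2}\prod_{|j|\le m}\frac{\cosh((t-j\delta)/a)}{\cosh(j\delta/a)} .$$
Expanding the product shows that $\vartheta_1$ is a Gaussian sum with $2m+2$ terms of variance $\varepsilon^2/2$. Moreover,
$$(\log\vartheta_1)''(t)=-2\varepsilon^{-2}+a^{-2}\sum_{|j|\le m}\operatorname{sech}^2((t-j\delta)/a).$$
The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. By Poisson summation, the sum over all $j\in\mathbb Z$ is therefore $(2a/\delta)(1+O(\eta))$. The omitted terms are positive, and total at most $\eta$ when $|t|\le L^2$. Hence $(\log\vartheta_1)''\le0$ everywhere, and $(\log\vartheta_1)''\ge-2\varepsilon^2$ for $|t|\le L^2$. Since $\vartheta_1$ is even and $\vartheta_1(0)=1$, we have $\vartheta_1\le1$ everywhere and $\vartheta_1\ge1-\varepsilon^2L^4$ on that interval.

Write $\vartheta(x)=\prod_i\vartheta_1(x_i)=\sum_{s=1}^Sw_s\phi(x;\mu_s,\varepsilon^2I/2)$, where $S=(2m+2)^d$, and set
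$$g(x)=\sum_sw_s\phi(x;\mu_s,\varepsilon^2I)\int f(y)\phi(y;\mu_s,\varepsilon^2I)\,dy
=\int f(y)\,\phi(x;y,2\varepsilon^2I)\,\vartheta\Big(\frac{x+y}2\Big)dy .$$
The last integrand is jointly log-concave, so $g$ is log-concave (Prékopa, 1973). Also $g\le f*\phi(\cdot;0,2\varepsilon^2I)$, and $\int g\ge1-\varepsilon$ by (3.1). Finally, $f$ is unimodal on lines, so (3.1) gives $\int|f(\cdot+v)-f|\le C|v|$. Thus $D_1(f,g)\le C\varepsilon$. ∎

## 4 Theoretical results

The three theorems below are proved in §7.

**Theorem 4.1.** *For every $f\in\mathcal F_d^{LC}$ there is $g\in\mathcal G^{S,LC}$ with*
$$D_1(f,g)\le\varepsilon,\qquad S\le\varepsilon^{-d/2}L^C .$$

The proof replaces $f$ by a smooth, strongly log-concave function $e^{-V}$. It then approximates $e^{-V}$ with negligible *relative* error on all of $\mathbb R^d$, which forces log-concavity. Each component must be narrow enough both to resolve $V$ locally and to stay below $e^{-V}$ globally. We encode all these requirements in the Hessian of one convex function, and count the components by a change of variables.

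**Theorem 4.2.** *Let $f$ be the uniform density on any convex body in $\mathbb R^d$, and suppose $D_2(f,g)\le\varepsilon$.*

*(i) If $g\in\mathcal G^{S,LC}$, then $S\ge c\varepsilon^{-d/2}$.*

*(ii) If $g\in\bar{\mathcal G}^S$, then $S\ge c\varepsilon^{-d}$.*

To measure the price of the constraint we also need the unconstrained exponents. Let $\beta_1=d/2$ and $\beta_2=\max\{d/4,(d-1)/2\}$.

**Theorem 4.3.** *Let $p\in\{1,2\}$.*

*(i) For every $f\in\mathcal F_d^{LC}$ there is $g\in\mathcal G^S$ with $D_p(f,g)\le\varepsilon$ and $S\le\varepsilon^{-\beta_p}L^C$.*

*(ii) For each $\varepsilon$, some $f\in\mathcal F_d^{LC}$ requires $S\ge c\varepsilon^{-\beta_p}/L$.*

*(iii) For the uniform density on a polytope triangulated into $k$ simplices, $S\le kL^C$ suffices.*

With Proposition 3.1, these results establish all the exponents in Table 1.

**Corollary 4.4.** *Fix a class and a loss in Table 1, with exponent $\alpha$, and let $r_n$ be the corresponding minimax rate from §2.1. Suppose the pilot has risk at most $r_n(\log n)^C$, uniformly over $\mathcal F_d^{LC}$. Then, for large $n$ and with a larger $C$, so does its projection with $S=\lceil r_n^{-\alpha}(\log n)^{C}\rceil$. Conversely, for $S\ge2$, every estimator with values in the class has maximum risk at least $c(S\log S)^{-1/\alpha}$.*

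*Proof.* Apply (3.2) and the relevant upper bound with $\varepsilon=r_n$. For the converse, the risk at $f_0$ is at least the approximation error at $f_0$. Apply Theorem 4.2 or 4.3(ii) with $\varepsilon=c(S\log S)^{-1/\alpha}$ and $c$ small. ∎

## 5 Discussion

### 5.1 The price of the shape constraint

With a common covariance, log-concavity costs at most a logarithmic factor in the number of components, both in the worst case and for each convex body. The pessimism of Battey and Liu (2014) is thus not borne out in these losses once $S$ grows and the variance is tuned with it. The condition in their Proposition 6.2 is not necessary for log-concavity, since it fails for a single Gaussian of small variance.

The costly restriction is the common covariance itself. By Theorem 4.2(ii), any such estimator with at most $n+1$ components has maximum squared Hellinger risk at least $cn^{-1/d}$, which is suboptimal for every $d\ge2$. This covers Gaussian kernel estimators with any bandwidth matrix.

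With free covariances, the constraint leaves the worst-case $L_1$ exponent unchanged. It raises the squared Hellinger exponent from $(d-1)/2$ to $d/2$ when $d\geq 2$. For individual densities the gap is much wider: a cube needs polylogarithmically many components without the constraint, but as many as a ball with it, up to logarithms.

### 5.2 Scope

The dimension is fixed, and the powers of $L$ are not optimised. Our projections use $D_p$ rather than the empirical least squares criterion of Battey and Liu. We make no claim about the cost of computing them.

## 6 Appendix A: further propositions

For a continuous field $H$ of positive definite matrices on an open set, write $|v|_x^2=v^*H(x)v$ and $E_x=\{y\in\mathbb R^d:|y-x|_x\le1\}$. Following Hörmander (1983), call $H$ *slowly varying* if each $E_x$ lies in its domain and $cH(x)\preceq H(y)\preceq CH(x)$ for $y\in E_x$. Sums of such fields, with coefficients at least one, are slowly varying with the same constants.

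The first lemma uses the logarithmic Laplace transform as in Klartag (2006) and Bubeck and Eldan (2015). The sets $M_x$ in its proof are functional versions of Macbeath regions (Bárány and Larman, 1988).

**Lemma 6.1.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be strongly convex. There is a map $\theta_\Phi$, the gradient of a smooth strictly convex function, such that $H_\Phi=\nabla\theta_\Phi$ has the following properties.*

*(i) $H_\Phi$ is slowly varying.*

*(ii) If $v^TH_\Phi(x)v\le1$, then $\Delta_v\Phi(x)\le1$.*

*(iii) If $\Phi$ is $b$-Lipschitz on $x+rB$, then $|\theta_\Phi(x)|+\|H_\Phi(x)\|^{1/2}\le C(b+1/r)$.*

*Proof.* The function $\Lambda(\xi)=\log\int e^{\xi\cdot y-\Phi(y)}dy$ is finite everywhere. By standard exponential family theory, $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^d$, and its inverse $\xi(x)$ is the gradient of the Legendre transform of $\Lambda$. The log-concave density $\nu_x(y)\propto e^{\xi(x)\cdot y-\Phi(y)}$ has mean $x$ and covariance $\Sigma_x=(\nabla\xi(x))^{-1}$.

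Apply (3.1) to the standardised $\nu_x$. This gives $\Delta_v\Phi(x)\ge c|\Sigma_x^{-1/2}v|-C$ for all $v$, and $\Delta_v\Phi(x)\le C$ when $|\Sigma_x^{-1/2}v|\le c$. The map $v\mapsto\Delta_v\Phi(x)$ is convex, even and zero at the origin. Hence $M_x=\{v:\Delta_v\Phi(x)\le1\}$ satisfies
$$c\Sigma_x^{1/2}B\subset M_x\subset C\Sigma_x^{1/2}B. \tag{6.1}$$

If the affine function $\ell$ supports $\Phi$ at $x$, then $0\le\Phi-\ell\le1$ on $x+M_x$. For $y\in x+M_x/2$ and $v\in M_x/2$ we get $\Delta_v\Phi(y)\le2$, so $M_x/4\subset M_y$. If $y\in x+M_x/8$, it follows that $x\in y+M_y/2$, and so also $M_y\subset4M_x$. With (6.1), this proves (i) and (ii) when $\theta_\Phi$ is a large constant multiple of $\xi$.

For (iii), $M_x$ contains the ball of radius $\min\{r,1/(2b)\}$, which bounds $H_\Phi(x)$. Also $\nu_x(y)\le C\nu_x(x)$ by (3.1). Taking $y=x+r\xi(x)/|\xi(x)|$ gives $r|\xi(x)|\le rb+C$. ∎

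Any gradient $\theta$ of a smooth strictly convex function is injective. By Cauchy–Schwarz and a change of variables,
$$\int_A(\det\nabla\theta)^{1/2}\le|A|^{1/2}|\theta(A)|^{1/2}\le C|A|^{1/2}\sup_A|\theta|^{d/2}. \tag{6.2}$$

The next lemma combines the classical inversion of the Weierstrass transform with moment matching.

**Lemma 6.2.** *Let $u$ be holomorphic on the complex $L^{-3}$-neighbourhood of $B$ and real at real points. Suppose that $0<u\le C$ on $B$, that $u\le\eta$ on $B\setminus\frac12B$, and that $|u(z)/u(x)-1|\le\frac12$ whenever $x\in B$ and $|z-x|<L^{-3}$. Then there is a Gaussian sum $g$ of at most $L^C$ terms, with means in $B$ and covariance $L^{-10}I$, such that*
$$|g(x)-(u\mathbb 1_B)(x)|\le\eta e^{-L|x|^2}\qquad(x\in\mathbb R^d).$$

*Proof.* Let $\sigma=L^{-5}$ and let $Z,Z'$ be independent standard normal vectors. For $y\in B$ put $w(y)=\mathbb E[u(y+i\sigma Z);|Z|\le L]$. By symmetry $w$ is real, and $0\le w\le2u$. Let $\tilde g(x)=\int_Bw(y)\phi(x;y,\sigma^2I)dy$. For $|x|\le3/4$,
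$$\tilde g(x)=\mathbb E\big[u(x+\sigma(Z'+iZ));|Z|^2+|Z'|^2\le L^2\big]+O(\eta)=u(x)+O(\eta).$$
The second step is the mean value property, since the law of $Z'+iZ$ is invariant under multiplication by unit complex numbers. For $|x|>3/4$, both $\tilde g$ and $u\mathbb 1_B$ are at most $\eta$.

Let $k=\lceil40/\sigma^2\rceil$. By Carathéodory's theorem, some non-negative measure on at most $(2k+1)^d$ points of $B$ has the same moments up to degree $2k$ as $w(y)dy$. Let $g$ be its convolution with $\phi(\cdot;0,\sigma^2I)$. For $|x|\le2$ and $y\in B$, the quantity $t=|x-y|^2/(2\sigma^2)$ is at most $k/e^2$. The degree $k$ Taylor polynomial of $e^{-t}$ then has error at most $e^{-k}$, so $|g-\tilde g|\le\eta$ there. For $|x|>2$ we have $g(x)\le C\sigma^{-d}e^{-|x|^2/(8\sigma^2)}$. These bounds give the claim. ∎

**Proposition 6.3.** *Let $H$ be slowly varying, let $\Omega$ be a compact subset of its domain, and let the measurable set $\Omega^+$ contain every $E_x$ with $x\in\Omega$. Assume*
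$$N_0=\int_{\Omega^+}(\det H)^{1/2}\le\varepsilon^{-C}.$$
*Let $U:\mathbb R^d\to\mathbb R$. Suppose that for each $x\in\Omega$ there is a real affine function $\ell_x$ such that $U-\ell_x$ extends holomorphically to $\{z\in\mathbb C^d:|z-x|_x<2\}$ with modulus at most $C$.*

*Then there are points $x_1,\dots,x_N\in\Omega$ with $N\le CN_0$, a function $0\le\chi\le1$ with $\chi\ge1-\eta$ on $\Omega$ and $\chi=0$ off $\Omega^+$, and a Gaussian sum $g$ of at most $NL^C$ terms, such that*
$$|g(y)-\chi(y)e^{-U(y)}|\le\eta\sum_{s=1}^N\exp\{-\ell_{x_s}(y)-L|y-x_s|_{x_s}^2\}\qquad(y\in\mathbb R^d). \tag{6.3}$$
*Each term of $g$ is a multiple of $\exp\{-\ell_{x_s}(y)-L^{10}|y-\mu|^2_{x_s}/2\}$ for some $s$ and some $\mu\in E_{x_s}$.*

*Proof.* For a small constant $\kappa$, choose a maximal family of points $x_s\in\Omega$ whose ellipsoids $\{|y-x_s|_{x_s}\le\kappa\}$ are disjoint. Each contributes at least $c\kappa^d$ to $N_0$, so $N\le CN_0$. By maximality and slow variation, every $x\in\Omega$ satisfies $|x-x_s|_{x_s}\le C\kappa\le1/4$ for some $s$. Put
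$$\gamma_s(y)=\exp\{L^2(1-9|y-x_s|_{x_s}^2)\},\qquad\chi_s=\frac{\gamma_s}{1+\sum_{r\sim s}\gamma_r},\qquad\chi=\sum_s\chi_s\mathbb 1_{E_{x_s}},$$
where $r\sim s$ means $E_{x_r}\cap E_{x_s}\ne\emptyset$. With $\Gamma=\sum_s\gamma_s\mathbb 1_{E_{x_s}}$ we have
$$\frac{\Gamma}{1+\Gamma+Ne^{-8L^2}}\le\chi\le\frac\Gamma{1+\Gamma}.$$
Since $\Gamma\ge e^{7L^2/16}$ on $\Omega$, the function $\chi$ has the stated properties.

Use coordinates in which $E_{x_s}=B$, and let $u_s=\chi_se^{\ell_{x_s}-U}$. Then $u_s\le C$ on $B$ and $u_s\le Ce^{-5L^2/4}$ on $B\setminus\frac12B$. For $r\sim s$, the norms at $x_r$ and $x_s$ are comparable. A complex step of length less than $L^{-3}$ from a point of $B$ therefore multiplies the entire extension of $\gamma_r$ by $1+O(1/L)$. The same then holds for $\chi_s$ and, by Cauchy's estimate, for $e^{\ell_{x_s}-U}$. Apply Lemma 6.2 to $u_s$, multiply by $e^{-\ell_{x_s}}$, and sum over $s$. ∎

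The *remainder* of a function $P$ at $x$ is $R(z)=P(x+z)-P(x)-\nabla P(x)\cdot z$. Given a Euclidean norm $\|\cdot\|$, we say that it is *at most $b$ at radius $\kappa$* if it extends holomorphically to the complex ball $\|z\|<\kappa$ with $|R|\le b$.

**Lemma 6.4.** *Let $P=\log\sum_je^{P_j}$, where the $P_j$ are finitely many smooth convex functions, and let $\kappa\le\kappa_0=(60d^{3/2})^{-1}$. Suppose $\Delta_vP(x)\le1$ for $\|v\|\le1$. If the remainder of each $P_j$ at $x$ is at most $1/10$ at radius $\kappa$, then that of $P$ is at most $1$ at radius $\kappa$.*

*Proof.* Take coordinates in which $\|\cdot\|=|\cdot|$. Put $w_j=e^{P_j(x)-P(x)}$ and $b_j=\nabla P_j(x)-\nabla P(x)$. By convexity, $\sum_jw_je^{b_j\cdot v}\le e^{\Delta_vP(x)}\le e$ for $|v|\le1$. Summing over the $2d$ signed coordinate vectors gives $\sum_jw_je^{|b_j|/\sqrt d}\le2de$. For $|z|<\kappa$,
$$\sum_jw_j|e^{b_j\cdot z}-1|\le\kappa\sqrt d\sum_jw_je^{|b_j|/\sqrt d}\le1/10 .$$
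Hence $\sum_jw_je^{b_j\cdot z+R_j(z)}$ is within $1/4$ of $1$, where $R_j$ is the remainder of $P_j$. Its logarithm is the remainder of $P$. ∎

Now let $f=e^{-V_0}\in\mathcal F_d^{LC}$ be isotropic, and put $K=\{V_0\le2L\}$ and $\rho(x)=\mathrm{dist}(x,K^c)$. By (3.1), $V_0\ge-C_0$, $cB\subset K\subset CLB$, and $\int_{K^c}f\le\varepsilon\int\sqrt f\le C\varepsilon$. Comparing $K$ with its dilates gives
$$|\{x\in K:\rho(x)\le t\}|\le tL^C,\qquad K+tB\subset(1+Ct)K. \tag{6.4}$$
Fix $p\in\{1,2\}$. Put $h_k=10^k\varepsilon^{1/p}$ and $\lambda_k=3L\,10^{pk}$ for $0\le k\le m$, where $m$ is least with $h_m\ge1$. Thus $h_k^p=\varepsilon\lambda_k/(3L)$, $h_m\le 10$ and $3L/\varepsilon\le\lambda_m\le CL/\varepsilon$.

We smooth $V_0$ by nested log-sum-exp operations, treating steeper supporting planes more coarsely.

**Proposition 6.5.** *There are smooth convex functions $T_0,\dots,T_m=T$ on $\mathbb R^d$ with the following properties.*

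*(i) $|\nabla T_k|\le\min\{\lambda_k,\,CL^2/\max(\rho,\varepsilon)\}$.*

*(ii) $T\ge-C$ everywhere, $T\le CL$ on $K$, and $D_p(f,e^{-T})+\int_{K^c}e^{-T}\le\varepsilon L^C$.*

*(iii) For any $x$ and any Euclidean norm, if $\Delta_vT_k(x)\le h_k$ for all $k$ and all $\|v\|\le1$, then the remainder of $T$ at $x$ is at most $10$ at radius $\kappa_0$.*

*Proof.* Subgradients of $V_0$ on $K'=\{\rho\ge\varepsilon\}$ have norm at most $3L/\varepsilon$. Form a list of $J\le\varepsilon^{-C}$ affine functions $\ell_j$ of two kinds. The first are supporting functions of $V_0$ at the points of an $\varepsilon^4$-net of $K'$. The second are
$$x\mapsto\varepsilon^{-1}\Big(u\cdot x-\sup_{y\in K}u\cdot y\Big)-C_0,$$
for $u$ in an $\varepsilon^4$-net of the unit sphere. All have slope at most $\lambda_m$ and lie below $V_0$ on $K$. Their maximum is at least $V_0-\varepsilon^2$ on $K'$, and at least $\mathrm{dist}(x,K)/(2\varepsilon)-C$ off $K$.

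Assign $\ell_j$ to the class $I_k$ for which $k$ is least with $|\nabla\ell_j|\le\lambda_k$. Starting from $T_{-1}=-C_0$, define
$$T_k=h_k\log\Big(e^{T_{k-1}/h_k}+\sum_{j\in I_k}e^{\ell_j/h_k}\Big).$$
Then $T_k$ is convex and $\lambda_k$-Lipschitz, and $T\ge\max\{-C_0,\max_j\ell_j\}$. On $K$, induction gives
$$T_k\le V_0+\sum_{i\le k}h_i\log(J+1)\le V_0+CLh_k. \tag{6.5}$$

Fix $x\in K'$. Let $k$ be least with $\lambda_k\rho(x)\ge L^2$, or let $k=m$ if there is no such index. Then $\lambda_k\le CL^2/\rho(x)$. Since $\ell_j\le2L$ on $K$, any $j\in I_i$ with $i>k$ has
$$\ell_j(x)\le2L-|\nabla\ell_j|\rho(x)\le2L-L^2 .$$
These terms have total relative weight at most $\eta$ in the definition of $T_i(x)$. Hence $T_i(x)\le T_k(x)+\eta$ and $|\nabla T_i(x)|\le\lambda_k+\eta$ for $i>k$. This proves (i) on $K'$. Elsewhere (i) follows from the bound on $\lambda_m$.

With (6.5) we also obtain $|T-V_0|^p\le\varepsilon L^C/\rho$ on $K'$. By (6.4), $\int_{K'}1/\rho\le L^C$, while $|K\setminus K'|$ and $\int_{K^c}e^{-\mathrm{dist}(x,K)/(2\varepsilon)}dx$ are at most $\varepsilon L^C$. Since $T,V_0\ge-C_0$, (ii) follows.

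For (iii), apply Lemma 6.4 successively to $T_k/h_k$. If the remainder of $T_{k-1}/h_{k-1}$ is at most $1$, then that of $T_{k-1}/h_k$ is at most $1/10$. The induction therefore proceeds with no loss of radius. ∎

## 7 Appendix B: proofs of main results

**Proof.** [Theorem 4.1] Let $f$ be isotropic and apply Proposition 6.5 with $p=1$.

*A reference function with a Gaussian tail.* Put
$$q(x)=\frac{|x|^2+L^4}\varepsilon,\qquad\psi(x)=\frac{4L^4}\varepsilon e^{-|x|^2/(4L^4)},\qquad Q=q-\psi .$$
Differentiation gives $I\preceq\varepsilon\nabla^2Q\preceq4I$. Also $Q\le-L^4/\varepsilon$ on $L^2B\supset K$. Define
$$\tilde T=T+\varepsilon|x|^2,\qquad V=\log(e^{\tilde T}+e^Q),\qquad U=V-\log(1-e^{-\psi}).$$
Then $V-\varepsilon|x|^2$ is convex, being a log-sum-exp of convex functions, and
$$|\nabla V(x)|\le C(L+|x|)/\varepsilon. \tag{7.1}$$
We have $e^{-V}\le e^{-T}$ everywhere and $e^{-V}\ge(1-C\varepsilon L^2)e^{-T}$ on $K$. Hence
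$$D_1(f,e^{-V})\le\varepsilon L^C. \tag{7.2}$$
The definitions give the identity
$$e^{-U}+e^{-q}=e^{-V}(1+e^{\tilde T-q}). \tag{7.3}$$
We shall approximate $e^{-U}$ on $\Omega=L^3B$ and add the single Gaussian $e^{-q}$.

*The number of components.* Let $j_*$ be least with $4^{j_*}\ge L^6/\varepsilon$. In the notation of Lemma 6.1, set
$$\theta(x)=\frac x\varepsilon+\sum_{k=0}^m\theta_{T_k/h_k+|\cdot|^2}(x)+\sum_{j=0}^{j_*}4^j\theta_{V/4^j}(x),\qquad H=C_1\nabla\theta,$$
with $C_1\ge1$ chosen below. The field $H$ is slowly varying and $H\succeq I/\varepsilon$, so we may take $\Omega^+=2L^3B$. There are $O(L)$ summands, and $\lambda_k/h_k=3L/\varepsilon$. Lemma 6.1(iii) with $r=1$, together with (7.1), gives $|\theta|\le L^C/\varepsilon$ and $\|H\|\le\varepsilon^{-C}$ on $\Omega^+$. By (6.2),
$$N_0=\int_{\Omega^+}(\det H)^{1/2}\le\varepsilon^{-d/2}L^C .$$

*Local control.* Fix $x\in\Omega$ and use the norm $\|v\|^2=v^*\nabla\theta(x)v$. For real $v$ with $\|v\|\le1$ we have $|v|\le\sqrt\varepsilon$, and Lemma 6.1(ii) gives $\Delta_vT_k(x)\le h_k$ and $\Delta_vV(x)\le1$. By Proposition 6.5(iii) and Schwarz's lemma, the remainder of $\tilde T$ is at most $C\kappa^2$ at radius $\kappa\le\kappa_0$. The same holds for $Q$, whose second derivatives are bounded by $C/\varepsilon$ within complex distance one of $\mathbb R^d$. For a small constant $\kappa$, Lemma 6.4 shows that the remainder of $V$ is at most $1$ at radius $\kappa$. Take $C_1=4/\kappa^2$.

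If $|z-x|_x<2$, then $\psi(z)=\psi(x)(1+\zeta)$ with $|\zeta|\le C\sqrt\varepsilon$, and so
$$|e^{-\psi(z)}-e^{-\psi(x)}|\le|\zeta|\psi(x)e^{-\psi(x)/2}\le|\zeta|(1-e^{-\psi(x)}).$$
Thus $U$ satisfies the hypothesis of Proposition 6.3 with $\ell_x=\tau_x-\log(1-e^{-\psi(x)})\ge\tau_x$, where $\tau_x$ is the tangent plane of $V$ at $x$. Let $g_0$ be the resulting Gaussian sum, and put $g=g_0+e^{-q}$. It has at most $\varepsilon^{-d/2}L^C$ terms.

*Global control.* We claim that
$$V(y)-\tau_x(y)\le C(1+|y-x|_x^2)\qquad(x\in\Omega,\ y\in\mathbb R^d). \tag{7.4}$$
Put $v=y-x$ and $t=|v|_x$. If $t\le2^{j_*}$, let $j\ge0$ be least with $t\le2^j$. Then $v^TH_{V/4^j}(x)v\le1$, so
$$V(y)-\tau_x(y)\le\Delta_vV(x)\le4^j\le1+4t^2 .$$
If $t>2^{j_*}$, then (7.1) gives $V(y)-\tau_x(y)\le C(L^6+|v|^2)/\varepsilon\le Ct^2$. This proves (7.4).

By (7.3),
$$ge^V-1=(g_0-\chi e^{-U})e^V-(1-\chi)(1-e^{-\psi})+e^{\tilde T-q}.$$
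By (6.3) and (7.4), the first term has modulus at most $\eta\sum_se^{-|y-x_s|^2}$, where $|x_s|\le L^3$. The second has modulus at most $\eta$ on $\Omega$ and at most $\psi(y)$ off $\Omega$. Since $T(y)\le CL(1+|y|/\varepsilon)$, the third is at most $e^{-q(y)/2}$. Therefore
$$|\log g(y)+V(y)|\le\eta(1+|y|)^{-6}\qquad(y\in\mathbb R^d). \tag{7.5}$$
With (7.2), this gives $D_1(f,g)\le\varepsilon L^C$.

*Log-concavity.* Write $g=\sum_ie^{-Q_i}$ and $W=-\log g$. The form of the terms in Proposition 6.3 shows that the quadratics $Q_i$ satisfy $|\nabla Q_i(y)|\le\varepsilon^{-C}(1+|y|)$ and $\|\nabla^2Q_i\|\le\varepsilon^{-C}$. Along a unit direction $u$, with weights $e^{-Q_i}/g$,
$$W'''=\mathbb E(Q_i'-\mathbb EQ_i')^3-3\,\mathrm{Cov}(Q_i',Q_i'').$$
Hence $|W'''|\le A=\varepsilon^{-C}(1+|y|)^3$ on $y+B$. Take $t=\varepsilon/A$. Taylor's theorem, (7.5) and $\Delta_{tu}V\ge2\varepsilon t^2$ give
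$$W''(y)\ge\frac{\Delta_{tu}W(y)}{t^2}-\frac{tA}3\ge2\varepsilon-\frac{\eta}{t^2(1+|y|)^6}-\frac\varepsilon3\ge\varepsilon .$$
This holds for every $y$ and $u$, so $g$ is log-concave. ∎

**Proof.** [Theorem 4.2] By John's theorem we may assume that the body $K$ satisfies $B\subset K\subset dB$. Put $a=1/|K|$. We may also assume $S\le\varepsilon^{-d}$.

Call a point *bad* if $|\sqrt g-\sqrt f|>\sqrt a/10$ there. The bad set has volume at most $C\varepsilon$. Call a line *regular* if it meets $\frac12B$ and its bad points in $(d+1)B$ have total length less than $\tau=C_2\varepsilon$. For large $C_2$, Fubini's theorem gives a regular line in every direction. Polar coordinates about $z$ give one through every $z$ with $|z|=3d$.

Parametrise a regular line by arc length, in either orientation, so that it leaves $K$ at time $0$. For some $t\in(-\tau,0)$, none of $t-\tau,t,t+\tau$ is bad. Thus
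$$g(t-\tau)\le1.21a,\qquad g(t)\ge0.81a,\qquad g(t+\tau)\le0.01a. \tag{7.6}$$
Call a weighted component $\pi_s\phi_s$ *relevant* if it is at least $a/(4S)$ at some $x\in K$. Let $\lambda$ be the largest eigenvalue of its covariance, with unit eigenvector $u$.

In case (i), log-concavity and (7.6) give $g(z)\le ae^{-1/\tau}$ whenever $|z|=3d$. Choose the sign of $u$ so that $u\cdot(\mu_s-x)\ge0$. Then $\phi_s(x+ru)\ge\phi_s(x)e^{-r^2/(2\lambda)}$ for $r\ge0$, and $|x+ru|=3d$ for some $0\le r\le4d$. Hence $e^{-8d^2/\lambda}\le4Se^{-1/\tau}$, which gives $\lambda\le\lambda_*=C\varepsilon$.

In case (ii), take a regular line parallel to $u$. On it, $g(t)e^{t^2/(2\lambda)}$ is a positive sum of exponentials, and so is log-convex. Thus $g(t)^2\le e^{\tau^2/\lambda}g(t-\tau)g(t+\tau)$, and (7.6) gives $\lambda\le\lambda_*=C\varepsilon^2$.

In either case, let $E$ be the union of the balls of radius $(8d\lambda_*)^{1/2}$ about the means of the relevant components. By Markov's inequality, these components put mass at most $1/8$ outside $E$. The others put mass at most $1/4$ in $K$. Hence $\int_{K\setminus E}f\le3/8+\sqrt\varepsilon\le1/2$, and so $CS\lambda_*^{d/2}\ge|E|\ge|K|/2\ge c$. ∎

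**Proof.** [Theorem 4.3] *(i)* Theorem 4.1 covers $p=1$. For $p=2$, use Proposition 6.5 and set
$$\theta=\theta_{\mathrm{dist}(\cdot,K)/\varepsilon+|\cdot|^2}+\sum_{k=0}^m\theta_{T_k/h_k+|\cdot|^2},\qquad H=4\kappa_0^{-2}\nabla\theta .$$
Take $\Omega=K$ and $U=T$, with $\ell_x$ the tangent plane. Lemma 6.1(ii), applied to the first summand, allows $\Omega^+=K+\varepsilon B$ and gives $E_x\subset x+B$. Proposition 6.5(iii) supplies the holomorphic extension.

For $x\in\Omega^+$ put $r=\max(\rho(x),\varepsilon)$. On $x+\frac r2B$, the geometric mean of the two bounds in Proposition 6.5(i) gives $|\nabla T_k|/h_k\le L^C(\varepsilon r)^{-1/2}$. The same Lipschitz bound holds there for $|\cdot|^2$ and for $\mathrm{dist}(\cdot,K)/\varepsilon$, which vanishes on this ball if $\rho(x)\ge\varepsilon$. By Lemma 6.1(iii), $|\theta(x)|\le L^C(\varepsilon r)^{-1/2}$.

By (6.4), the layer of $\Omega^+$ on which $t\le r<2t$ has volume at most $tL^C$. Apply (6.2) to each dyadic layer with $\varepsilon\le t\le CL$ to obtain
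$$N_0\le L^C\sum_tt^{1/2}(\varepsilon t)^{-d/4}\le\varepsilon^{-\beta_2}L^C .$$
For $x\in K$ we have $\ell_x\ge-C$ on $E_x$ and $\ell_x(x)\le CL$, so $\ell_x(y)\ge-C-CL|y-x|_x$. The right side of (6.3) therefore integrates to at most $\eta$. Proposition 6.5(ii) now gives $D_1(g,e^{-T})\le\varepsilon L^C$, and hence $D_2(g,f)\le\varepsilon L^C$.

*(ii)* Let $\mathcal P$ be a family of densities supported in $B$, bounded by $C$, and more than $7\varepsilon^{1/p}$ apart in the metric $D_p^{1/p}$. Suppose each $f\in\mathcal P$ has $D_p(f,g)\le\varepsilon$ for some $g\in\mathcal G^S$, where $S\le\varepsilon^{-d}$. We claim that $\log\#\mathcal P\le CSL$.

Put $\delta=\varepsilon^{d+3}$, and delete the components of $g$ whose covariance has an eigenvalue below $\delta^4$. Each has all but a fraction $\delta^2$ of its mass in a slab of width $2\delta$. The union $Z$ of these slabs has $\int_Zf\le C\varepsilon^3$, so $(\int_Zg)^{1/p}\le(1+o(1))\varepsilon^{1/p}$. What remains of $g$ is thus within $(2+o(1))\varepsilon^{1/p}$ of $f$ on $B$.

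Next delete the components whose mean or covariance has norm above $\delta^{-C}$. For large $C$ they total at most $\delta$ on $B$. Round the remaining $O(S)$ parameters to a grid of mesh $\varepsilon^{C}$, with $C$ large. Each $f$ is then within $3\varepsilon^{1/p}$, on $B$, of one of $e^{CSL}$ functions. This proves the claim.

We apply it to two standard packings (compare Kim and Samworth, 2016). First, place disjoint smooth bumps of width $1/k$ and height $c/k^2$ at $\asymp k^d$ sites in $B$. Add a subset of them to $-|x|^2$, exponentiate, and normalise on $B$. The Varshamov–Gilbert lemma gives $e^{ck^d}$ log-concave densities with pairwise $D_1\ge ck^{-2}$, and hence $D_2\ge ck^{-4}$. Taking $k=\lfloor c\varepsilon^{-1/(2p)}\rfloor$ gives $S\ge c\varepsilon^{-d/(2p)}/L$.

Second, for $d\ge2$, remove from $B$ a subset of $\asymp k^{d-1}$ disjoint caps, each of height $k^{-2}$ and volume $\asymp k^{-d-1}$. The same lemma gives $e^{ck^{d-1}}$ uniform densities with pairwise $D_2\ge ck^{-2}$. Taking $k=\lfloor c\varepsilon^{-1/2}\rfloor$ gives $S\ge c\varepsilon^{-(d-1)/2}/L$.

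*(iii)* It suffices to treat the standard simplex. With barycentric coordinates $b_0,\dots,b_d$, put $H=4\sum_j\nabla b_j\nabla b_j^T/b_j^2$ on its interior. On $E_x$ we have $|b_j/b_j(x)-1|\le1/2$, so $H$ is slowly varying. Take $U=0$, $\ell_x=0$, $\Omega=\{\min_jb_j\ge\varepsilon\}$ and $\Omega^+=\{\min_jb_j\ge\varepsilon/2\}$. The Cauchy–Binet formula gives $(\det H)^{1/2}\le C\sum_i\prod_{j\ne i}b_j^{-1}$, so $N_0\le CL^d$. Proposition 6.3 yields a Gaussian sum of at most $L^C$ terms within $C\varepsilon$ in $L_1$ of the indicator of the simplex. ∎
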